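# The Leading Constant in the Cost of Adaptation for $\mathcal X$-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuum-armed bandits with unknown Hölder regularity, a small regret on smooth functions forces a large regret on rough ones. Hadiji (2019) determined this trade-off up to logarithmic factors. We remove these factors and give an algorithm with an explicit leading constant, in every dimension. Under Gaussian noise, this constant is exactly optimal when regularity is expressed through the volume of near-optimal arms, and it cannot be lowered by more than 5.8% on Hölder classes. We obtain the same results for anytime algorithms, for which the constant is strictly larger.

## 1 Introduction

In a continuum-armed bandit problem, a player maximizes an unknown function from noisy evaluations and pays for every suboptimal query. On $[0,1]$, if the function is known to be $(L,\alpha)$-Hölder at its maximum, the minimax regret after $T$ rounds is of order $L^{1/(2\alpha+1)}T^{(\alpha+1)/(2\alpha+1)}$ [10]. No algorithm attains this rate for two values of $\alpha$ at once [14].

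Hadiji [8] identified the rates that remain possible. His algorithm MeDZO takes a parameter $B\ge\sqrt T$ and, for all $L$ and $\alpha$, has regret at most
$$412\,(\log_2B)^{3/2}\max\big(B,\;TL^{1/(\alpha+1)}B^{-\alpha/(\alpha+1)}\big).\tag{1}$$
He also showed that regret $B$ on a smooth class forces the second term on rougher classes, with $2^{-10}$ in place of $412(\log_2B)^{3/2}$. This settles the exponents and leaves a finer question.

> *How much regret does a guarantee of $B$ on smooth functions really cost on rough ones?*

**A sharp cost of adaptation.** In the setting of [8], with $B=T^m$, we replace (1) by
$$(1+o(1))\max\big(B,\;TL^{1/(\alpha+1)}(16eB)^{-\alpha/(\alpha+1)}\big).\tag{2}$$
This holds for all $L$ and all $\alpha$, except the single $\alpha$ at which the two terms have the same order. It follows from a finite-time bound, which also removes the logarithm from (1) for every $\alpha$.

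For example, require regret at most $(1+o(1))T^{3/5}$ on a class of exponent larger than $2$. The best possible regret on $L$-Lipschitz functions is then asymptotically between $0.142\sqrt L\,T^{7/10}$ and $0.152\sqrt L\,T^{7/10}$.

### 1.1 Related work

**Adaptation to smoothness.** Bubeck, Stoltz and Yu [3] studied unknown Lipschitz constants, and Locatelli and Carpentier [14] proved that full adaptation is impossible. The closest work to ours is [8], from which we take the idea of reusing past plays as arms. Its trade-off has counterparts for contextual problems [11, 17] and for higher-order smoothness [13]. These results are optimal at best up to logarithmic factors. We know of no earlier result on the leading constant.

**Many arms.** Lattimore [12] found the Pareto frontier of finite-armed bandits up to constants. Related trade-offs arise when the number of optimal arms is unknown [6, 9, 18]. Sharp constants are known for some infinite-armed problems with a given prior [2, 4], where no adaptation is involved.

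**Techniques.** Our building block uses an exploration bonus inversely proportional to the number of pulls, as in [5, 15]. Ruin probabilities were used to analyze subsampled greedy policies in [1]. Accounting for rewards through the lowest index played recalls Weber's proof of the Gittins theorem [16]. Our lower bound uses the safe region and hidden peak of [14], the reflection of gaps familiar from [6, 12], and the data-processing method of [7].

### 1.2 Contributions and outline

Section 2 states the lower bound (Theorem 1). Its new ingredient is a reference function whose gaps are distributed so that all suboptimal arms give the same information per unit of regret.

Section 3 presents the algorithm and our main result (Theorem 2). The new ingredient there is reinvestment: an observed increase in reward is spent on further exploration. Theorem 3 gives an anytime version. Section 4 proves Theorem 2, and the appendices contain the other proofs.

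## 2 Setup, preliminary discussion

### 2.1 Notation and known results

Let $\mathcal X=[0,1]^d$ with the supremum norm. The mean-payoff function $f:\mathcal X\to[0,1]$ is measurable and attains its maximum $M$. Playing $X_t$ yields $Y_t=f(X_t)+\xi_t$, where
$$\mathbb E[e^{s\xi_t}\mid\text{past},X_t]\le e^{s^2\sigma^2/2}\qquad\text{for all }s\in\mathbb R,$$
with $0<\sigma\le1$. The regret is $\overline R_T=\overline R_T(f)=\mathbb E\sum_{t\le T}(M-f(X_t))$. The setting of (1) is $d=1$, $\sigma=1/2$.

**Definition 1.** For $L,\alpha>0$, let $v(u)=2^d(u/L)^{d/\alpha}$.

- $\mathcal H(L,\alpha)$ is the set of $f$ having a maximizer $x^\star$ with $M-f(x)\le L\|x-x^\star\|^\alpha$ for all $x$.
- $\mathcal V(L,\alpha)$ is the set of $f$ with $\operatorname{vol}\{f\ge M-u\}\ge\min(1,v(u))$ for all $u>0$.

The first class is that of [8]. The second keeps the volumes implied by the Hölder condition and drops the geometry. It contains the functions of $\mathcal H(L,\alpha)$ with $x^\star$ at the center of the cube, together with their rearrangements.

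Our bounds involve
$$\kappa=\frac{\alpha}{\alpha+d},\qquad \Phi(B)=L^{1-\kappa}\Big(\frac{\sigma^2}{2^{d+1}eB}\Big)^{\kappa},\qquad \psi(u)=\frac2{\sigma^2}\int_0^uv=\frac{2\kappa}{\sigma^2}\,u\,v(u).$$
We have $B\psi(u)=(u/r)^{1/\kappa}$ with $r=(e/\kappa)^\kappa\Phi(B)\le e\Phi(B)$. Therefore
$$\sup_{u>0}u\,e^{-B\psi(u)}=\Phi(B),\qquad\int_0^\infty e^{-B\psi(u)}\,du=r\,\Gamma(1+\kappa)\le e\,\Phi(B).\tag{3}$$
More generally, for $\mu\in[0,1)$,
$$\sup_{u>0}u\int_0^Te^{-B(t/T)^\mu\psi(u)}dt=\Lambda(\mu,\kappa)\,T\Phi(B),\qquad\Lambda(\mu,\kappa):=\sup_{x>0}\Big(\frac{ex}\kappa\Big)^\kappa\int_0^1e^{-xy^\mu}dy.\tag{4}$$
Here $\Lambda(0,\kappa)=1$, and taking $x=\kappa$ shows that $\Lambda(\mu,\kappa)>1$ for $\mu>0$.

Finally, let $R^\star$ solve $R^\star=T\Phi(R^\star)$. It is of order $T^{m_\alpha}$, where
$$m_\alpha=\frac1{1+\kappa}=\frac{\alpha+d}{2\alpha+d}$$
is the minimax exponent for known regularity. Since $\Phi$ decreases, $R^\star$ always lies between $B$ and $T\Phi(B)$. Asymptotic statements refer to $T\to\infty$, with $d$, $\sigma$ and the regularity parameters fixed.

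### 2.2 Lower bounds: what a regret budget forces

**Theorem 1.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. Fix $L,\alpha,\ell,\gamma>0$ and $\mu\in[0,1)$, and let $B_T\to\infty$. Suppose that an algorithm, possibly depending on $T$, satisfies*
$$\overline R_t(f)\le B_T\big((t/T)^\mu+o(1)\big)$$
*uniformly over $1\le t\le T$ and $f\in\mathcal H(\ell,\gamma)\cap\mathcal V(\ell,\gamma)$. Then*
$$\sup_{\mathcal V(L,\alpha)}\overline R_T\ge(1-o(1))\,\Lambda(\mu,\kappa)\,T\Phi(B_T),$$
$$\sup_{\mathcal H(L,\alpha)}\overline R_T\ge\Big(\frac{2^\kappa}{1+\kappa}-o(1)\Big)\Lambda(\mu,\kappa)\,T\Phi(B_T).$$

The proof is in Appendix C. The case $\mu=0$ constrains only the final regret, while $\mu>0$ serves for anytime algorithms. The factor $2^\kappa/(1+\kappa)$ is at least $(e\log2)/2>0.942$, and it tends to $1$ as $\alpha/d$ tends to $0$ or $\infty$.

### 2.3 Can this constant be reached?

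The expression $u\,e^{-B\psi(u)}$ in (3) suggests what an optimal algorithm must do. A peak of height $u$ is missed with probability $e^{-B\psi(u)}$, and the lower bound charges nothing otherwise. So a player who notices any improvement should go on to find the top of the peak, with an error negligible compared with $u$. This takes much more exploration than $B$ allows. The extra exploration must therefore be triggered by the observations, in a way that costs little on smooth functions.

## 3 A sharp adaptive algorithm and its analysis

### 3.1 A search with a regret budget as a building block

Given $T\ge2$ and $0<\varepsilon\le1/3$, set
$$\omega=1+2\sqrt{\log T},\qquad b=\omega/\varepsilon,\qquad h=(\varepsilon/d)^d.$$
Let $\lambda$ be the law of the coordinatewise projection onto $\mathcal X$ of a uniform point of $[-\frac\varepsilon{2d},1+\frac\varepsilon{2d}]^d$. The enlargement takes care of maxima on the boundary.

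> **Algorithm 1: Search$(n,\beta)$**
>
> **Input:** a length $n\le T$, a budget $\beta>0$, and $k\ge0$ reserve arms.
>
> 1. Draw $K=\lceil e^{2\varepsilon}\beta/b\rceil$ independent arms from $\lambda$, each with credit $b_i=b$.
> 2. Add the reserve arms, each with credit $b_i=\sqrt T$.
> 3. For $n$ rounds, play an arm maximizing the index $(S_i+b_i)/N_i$. Here $N_i$ and $S_i$ are its number of pulls and its total reward in this run. The index is $+\infty$ if $N_i=0$.

Define
$$c(\beta)=e^{3\varepsilon}\beta+\frac{6(k+1)\sqrt T}{\varepsilon},\qquad\rho(\beta)=\frac1{\beta h}+\frac{\omega^2}{\varepsilon^4}\Big(\frac{30\,\Phi(\beta)^2}{\sigma^4}+\frac1{\beta^2h^2}\Big),$$
and let $\bar u=\min(u_0,u_1)$, where $u_0=L(\varepsilon/(2d))^\alpha$ and $u_1=\varepsilon^2\sigma^2/\omega$. The next result, proved in Appendix A, splits the regret of a run into a cost of learning $c(\beta)$ and an approximation error $D$ per round.

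**Proposition 1.** *Let $f\in\mathcal H(L,\alpha)\cup\mathcal V(L,\alpha)$, and let $\bar Y$ be the average reward of a run of Search$(n,\beta)$. The run determines a random variable $D\ge0$ with the following properties, conditionally on the past and on the reserve arms.*

*(i) The expected regret of the run is at most $n\,\mathbb ED+c(\beta)$. With probability at least $1-1/T$, we have $M-\bar Y\le D+c(\beta)/n$.*

*(ii) $\mathbb ED\le e\Phi(\beta)+\rho(\beta)$, and $\mathbb ED\le M-f(x)+T^{-1/2}$ for every reserve arm $x$.*

*(iii) $u\,\mathbb P(D>u)\le\Phi(\beta)+\rho(\beta)$ for all $u\ge0$, and $\mathbb P(D>u)\le e^{-\beta\psi(u)}$ for $0\le u\le\bar u$.*

### 3.2 Probe, Search, and Reinvest: the ProSeR algorithm

The algorithm compares a cheap search with a search of budget $B$. Whatever the second earns above the first is added to the budget of a third.

> **Algorithm 2: ProSeR**
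>
> **Input:** $T$, $B$, $\varepsilon$. Set $\tau=\lceil\varepsilon^2T\rceil$.
>
> 1. *Probe.* Run Search$(\tau,\varepsilon B)$, with average reward $\bar Y_1$.
> 2. *Search.* Run Search$(\tau,B)$, with average reward $\bar Y_2$.
> 3. *Reinvest.* Run Search$(T-2\tau,\beta)$ with $\beta=\varepsilon B+\tau(\bar Y_2-\bar Y_1)_+$ and one reserve arm, drawn uniformly among the $\tau$ plays of regime 1.

The first two regimes have no reserve arm. The algorithm uses none of $L$, $\alpha$ and $\sigma$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $B\ge\sqrt T$ and $T^{-1/2}\le\varepsilon\le1/3$. For all $L,\alpha>0$ and all $f\in\mathcal H(L,\alpha)\cup\mathcal V(L,\alpha)$, ProSeR satisfies*
$$\overline R_T\le(1+23\varepsilon)\max\bigg(B,\;TL^{\frac d{\alpha+d}}\Big(\frac{\sigma^2}{2^{d+1}eB}\Big)^{\frac\alpha{\alpha+d}}\bigg)+CQ,$$
*where*
$$Q=\varepsilon^{-6}\Big(R^\star+(d/\varepsilon)^{2d}\sqrt T+\sigma^{-4}\,T\Phi(B)^2\log T\Big).$$

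To compare with (1) in finite time, take $d=1$, $\sigma=1/2$, $\varepsilon=1/3$ and $T\ge9$. If $\Phi(B)\log T>1$, then (1) exceeds the trivial bound $T$. Otherwise, Theorem 2 gives
$$\overline R_T\le C'\max(B,T\Phi(B))$$
for an absolute constant $C'$. The factor $(\log_2B)^{3/2}$ thus disappears wherever (1) is informative.

### 3.3 Discussion: anytime version and optimality

Take $B=T^m$ with $m\in[1/2,1)$, and $\varepsilon=1/\log T$. Since $1-2m\kappa\le1-\kappa\le m_\alpha$, the remainder $Q$ is $T^{m_\alpha}$ up to logarithmic factors. It is therefore polynomially smaller than the main term unless $m=m_\alpha$. Uniformly over $\mathcal H(L,\alpha)\cup\mathcal V(L,\alpha)$,
$$\overline R_T\le(1+o(1))\begin{cases}T^m&\text{if }m>m_\alpha,\\ T\Phi(T^m)&\text{if }m<m_\alpha.\end{cases}\tag{5}$$
This gives (2).

A doubling trick would lose a constant factor. The anytime algorithm of Appendix B instead releases its budget gradually and reinvests throughout.

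**Theorem 3.** *For each $m\in[1/2,1)$, Anytime-ProSeR with input $m$ satisfies, for all $L,\alpha>0$ and uniformly over $\mathcal H(L,\alpha)\cup\mathcal V(L,\alpha)$,*
$$\overline R_T\le(1+o(1))\begin{cases}T^m&\text{if }m>m_\alpha,\\ \Lambda(m,\kappa)\,T\Phi(T^m)&\text{if }m<m_\alpha.\end{cases}$$

**Corollary 1.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, and let $m_\gamma<m<m_\alpha$. Among algorithms with worst-case regret at most $(1+o(1))T^m$ on $\mathcal V(\ell,\gamma)$, the best worst-case regret on $\mathcal V(L,\alpha)$ is asymptotic to*

- *$T\Phi(T^m)$ if the horizon is known;*
- *$\Lambda(m,\kappa)\,T\Phi(T^m)$ for anytime algorithms.*

*In each case, one algorithm is optimal for all such $(\ell,\gamma,L,\alpha)$ simultaneously. With $\mathcal H$ in place of $\mathcal V$, the best regret lies asymptotically between $2^\kappa/(1+\kappa)$ and $1$ times these values.*

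*Proof.* The upper bounds are (5) and Theorem 3. For the lower bounds, apply Theorem 1 with $B_T=T^m$, and with $\mu=0$ or $\mu=m$ respectively. In the anytime case, $\overline R_t\le(1+o(1))t^m$ implies $\overline R_t\le t^m+o(T^m)$ uniformly over $t\le T$. ∎

In the example of the introduction, the anytime factor is $\Lambda(3/5,1/2)\approx1.29$.

## 4 Proof of Theorem 2

Write $\Phi=\Phi(B)$. In this section, $O(\cdot)$ hides absolute constants only. We have $\varepsilon^2T\le\tau\le2\varepsilon^2T$, so $2\tau<T$.

For regime $j$, let $R_j$ be the expected regret and $D_j$ the variable of Proposition 1. Let $G_j\in[0,1]$ be the average of $M-f(X_t)$ over the regime, and $\bar\xi_j$ the average noise. Then $G_j=M-\bar Y_j+\bar\xi_j$, and $\mathbb E|\bar\xi_j|\le\tau^{-1/2}$ for $j=1,2$.

All three budgets are at least $\varepsilon B\ge\varepsilon\sqrt T$, and $\Phi(\cdot)$ and $\rho(\cdot)$ decrease. Using $\omega^2=O(\log T)$ and $\log T\le\sqrt T$, we get
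$$\Phi(\varepsilon B)\le\frac\Phi\varepsilon,\qquad T\rho(\varepsilon B)\le\frac{\sqrt T}{\varepsilon h}+\frac{\omega^2}{\varepsilon^6}\Big(\frac{30\,T\Phi^2}{\sigma^4}+\frac1{h^2}\Big)=O(Q).\tag{6}$$

**Bounding the first two regimes.** Proposition 1(i)–(ii) and (6) give
$$R_1\le e\varepsilon B+2e\varepsilon\,T\Phi+O(Q),\qquad R_2\le e^{3\varepsilon}B+2e\varepsilon^2\,T\Phi+O(Q).\tag{7}$$

**Bounding the cost of reinvestment.** Since $G_2\ge0$, we have $(\bar Y_2-\bar Y_1)_+\le G_1+|\bar\xi_1|+|\bar\xi_2|$. Hence
$$\mathbb E\beta\le\varepsilon B+R_1+2\sqrt\tau.$$
Apply Proposition 1(ii) to regime 3, and average over the reserve arm, whose mean gap is $G_1$. This yields
$$\mathbb ED_3\le\mathbb EV+\rho(\varepsilon B)+T^{-1/2},\qquad V:=\min\big(G_1,\,e\Phi(\beta)\big).$$
By Proposition 1(i),
$$R_3\le e(\varepsilon B+R_1)+T\,\mathbb EV+O(Q).\tag{8}$$

**Bounding the approximation error.** This is where the supremum in (3) replaces the integral.

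**Lemma 1.** $T\,\mathbb EV\le T\Phi+O(Q)$.

*Proof.* If $B\ge R^\star$, then $T\Phi\le R^\star$, so $TV\le eR^\star/\varepsilon=O(Q)$ by (6).

Suppose now that $B<R^\star$. With $c(B)$ the cost of regime 2, put
$$\zeta=\frac{c(B)+R^\star}{\tau},\qquad w=M-\bar Y_1-\zeta.$$
Then $T\zeta=O(Q)$, and $w$ is determined before regime 2 starts. Let $E$ be the event $M-\bar Y_2\le D_2+c(B)/\tau$, which has probability at least $1-1/T$.

If $\beta\ge R^\star$, then $V\le e\Phi(R^\star)=eR^\star/T$. If $\beta<R^\star$, then $\bar Y_2-\bar Y_1<R^\star/\tau$, so $D_2>w$ on $E$. Moreover, $V\le G_1\le w_++\zeta+|\bar\xi_1|$ always holds. In all cases,
$$V\le\frac{eR^\star}T+\mathbf 1_{E^c}+\zeta+|\bar\xi_1|+w_+\mathbf 1\{D_2>w\}.$$
The first four terms have expectation $O(Q/T)$. Conditionally on regime 1, the last has expectation at most $\Phi+\rho(B)$, by Proposition 1(iii). We conclude with (6). ∎

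**Conclusion.** Combining (7), (8) and Lemma 1,
$$\overline R_T\le\big(e^{3\varepsilon}+e(2+e)\varepsilon\big)B+\big(1+2e(1+e)\varepsilon+2e\varepsilon^2\big)T\Phi+O(Q).$$
For $\varepsilon\le1/3$, both coefficients are at most $1+23\varepsilon$. Finally, $B+T\Phi\le\max(B,T\Phi)+R^\star$ and $R^\star\le Q$. ∎

## 5 Further considerations

**The role of geometry.** Our upper bounds use only the measure of near-optimal sets, and Corollary 1 shows that no argument of this kind can give a smaller constant. An algorithm that exploits the shape of a Hölder peak might gain up to 5.8%. We have not determined the exact constant on $\mathcal H(L,\alpha)$.

**Boundary cases.** At $m=m_\alpha$, Theorem 2 with fixed $\varepsilon$ gives the right order but no sharp constant. At $m=1/2$ the upper bounds hold, but Corollary 1 does not apply, since $m_\gamma>1/2$ for every $\gamma$. We have not optimized the remainder $Q$, which can dominate at moderate horizons.

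# Supplementary Material

## A Proof of Proposition 1

Let $x_i$ denote the arms of the run. Let $Z$ be the smallest value, over the $n$ rounds, of the index of the arm selected. Set $D=(M-Z)_+$, with $D=0$ if $Z=+\infty$.

**Accounting for the rewards.** Consider an arm $i$ played $N\ge1$ times. Its index was at least $M-D$ at its last selection. So the sum of $M-Y_t$ over its first $N-1$ pulls is at most $(N-1)D+b_i$. Its last pull contributes at most $\Omega:=1+\max_t(-\xi_t)_+$, where the maximum is over the run. Summing over arms,
$$n(M-\bar Y)\le nD+\sum_i(b_i+\Omega).$$
The subgaussian maximal inequality gives $\mathbb E\Omega\le1+\sqrt{2\log(T+1)}\le\omega$, and a union bound gives $\mathbb P(\Omega>\omega)\le1/T$. Since $\omega\le3\sqrt T$,
$$\sum_i(b_i+\omega)=Kb(1+\varepsilon)+k(\sqrt T+\omega)\le e^{3\varepsilon}\beta+2b+4k\sqrt T\le c(\beta).$$
This proves (i).

**A ruin bound.** Condition on the arms. Fix $u\ge0$, and put $z=M-u$ and $\eta_i=2(f(x_i)-z)_+/\sigma^2$. Let $I_s$ be the arm played at round $s$ of the run. Since $-\eta_i(f(x_i)-z)+\eta_i^2\sigma^2/2=0$, the process
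$$W_t=\exp\Big(-\sum_{s\le t}\eta_{I_s}(Y_s-z)\Big)$$
is a nonnegative supermartingale with $W_0=1$.

If $D>u$, then at some round all indices are below $z$. At that round $S_i-N_iz<-b_i$ for every $i$, so $W$ has reached $\exp(\sum_i\eta_ib_i)$. Ville's inequality, $\mathbb P(\sup_tW_t\ge a)\le1/a$, gives
$$\mathbb P(D>u\mid\text{arms})\le\exp\Big(-\frac2{\sigma^2}\sum_ib_i\,(f(x_i)-M+u)_+\Big).\tag{9}$$
Keeping only the term of one reserve arm and integrating over $u$ proves the second claim of (ii).

**Averaging over the sampled arms.** We claim that
$$\lambda\{f\ge M-u\}\ge e^{-\varepsilon}\min(h,v(u)).$$
The enlarged cube has volume at most $e^\varepsilon$, which settles the case $f\in\mathcal V(L,\alpha)$. For $f\in\mathcal H(L,\alpha)$, consider the ball around $x^\star$ of radius $\min(\varepsilon/(2d),(u/L)^{1/\alpha})$. It lies in the enlarged cube, has volume $\min(h,v(u))$, and projects into $\{f\ge M-u\}$.

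For $u\le u_1$ we have $2bu/\sigma^2\le2\varepsilon$. On $[0,2\varepsilon]$, we have $1-e^{-x}\ge xe^{-x/2}\ge xe^{-\varepsilon}$. Averaging (9) over the $K$ independent arms therefore gives, for $u\le u_1$,
$$\mathbb P(D>u)\le\exp\Big(-\frac{2Kb\,e^{-\varepsilon}}{\sigma^2}\int(f-M+u)_+\,d\lambda\Big)\le\exp\Big(-\frac{2\beta}{\sigma^2}\int_0^u\min(h,v)\Big).\tag{10}$$
As $v(u_0)=h$, this proves the second claim of (iii).

**The tail beyond $\bar u$.** We integrate $\mathbb P(D>u)$ over three ranges.

- On $[u_0,u_1]$, if this range is nonempty, (10) gives the bound $e^{-2\beta h(u-u_0)/\sigma^2}$. The integral is at most $1/(2\beta h)$.
- On $[1,\infty)$, (9) gives the bound $e^{-2\beta(u-1)/\sigma^2}$. The integral is again at most $1/(2\beta h)$.
- On $[u_1,1]$, the integral is at most $\mathbb P(D>u_1)$. We use (10) and the inequality $e^{-x^p}\le x^{-2}$, valid for $x>0$ and $p\ge1$. If $u_0\ge u_1/2$, this probability is at most $e^{-\beta\psi(u_1/2)}\le(2e\Phi(\beta)/u_1)^2$. Otherwise it is at most $e^{-\beta hu_1/\sigma^2}\le(\sigma^2/(\beta hu_1))^2$.

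Since $4e^2\le30$, these bounds add up to $\mathbb E(D-\bar u)_+\le\rho(\beta)$. Together with (3), this proves the first claim of (ii).

The first claim of (iii) follows from (3) when $u\le\bar u$. When $u>\bar u$, Markov's inequality gives
$$u\,\mathbb P(D>u)\le\bar u\,\mathbb P(D>\bar u)+\mathbb E(D-\bar u)_+\le\Phi(\beta)+\rho(\beta).\qquad∎$$

## B Anytime-ProSeR and proof of Theorem 3

Let $n_j=\lceil e^{\sqrt j}\rceil$, $t_0=0$, $t_j=n_1+\dots+n_j$ and $a_j=t_j^m-t_{j-1}^m$.

> **Algorithm 3: Anytime-ProSeR**
>
> For $j=1,2,\dots$:
>
> 1. Set $P_j=\max_{i\le k<j}n_i(\bar Y_k-\bar Y_i)$, with $P_1=0$, and $\beta_j=a_j+P_j/j^2$.
> 2. Draw afresh one reserve arm uniformly from the plays of each earlier regime.
> 3. Run Search$(n_j,\beta_j)$ with parameters $(T,\varepsilon)=(t_j,\frac1{j+2})$. Call its average reward $\bar Y_j$.

We use $D_j$, $G_j$ and $\bar\xi_j$ as in Section 4, and $\tilde O$ hides powers of logarithms. All estimates are uniform over the class.

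Since $t_j\sim2\sqrt j\,e^{\sqrt j}$, we have $t_{j-1}\sim t_j$, and both $j$ and $t_j/n_j$ are polylogarithmic in $t_j$. Also $a_j\ge m\,n_jt_j^{m-1}$. The quantities of Proposition 1 in regime $j$ thus satisfy
$$c_j=e^{3/(j+2)}\beta_j+\tilde O(\sqrt{t_j}),\qquad\Phi(a_j)=\tilde O(t_j^{-m\kappa}),\qquad\rho_j(a_j)=\tilde O(t_j^{-m}+t_j^{-2m\kappa}),$$
and $1/\bar u_j$ is polylogarithmic in $t_j$. Since $\beta_j\ge a_j$, Proposition 1(ii) gives
$$\sum_{j\le i}n_j\,\mathbb ED_j=\tilde O(t_i^{1-m\kappa}).\tag{11}$$
Regret is nondecreasing in time and $t_{J-1}\sim t_J$, so it suffices to treat $T=t_J$.

**The cost of reinvestment.** For $i\le k$ we have $n_i(\bar Y_k-\bar Y_i)\le n_iG_i+n_i|\bar\xi_i|+n_k|\bar\xi_k|$. Hence $\mathbb EP_j\le\overline R_{t_{j-1}}+2j\sqrt{t_j}$.

Bound $\overline R_{t_{j-1}}$ by $t_{\lfloor\sqrt J\rfloor}=O(\sqrt T)$ when $j\le\sqrt J$, and by $\overline R_T$ otherwise. This gives
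$$\sum_{j\le J}\mathbb EP_j/j^2\le o(1)\,\overline R_T+\tilde O(\sqrt T).$$
Summing Proposition 1(i) over the regimes and rearranging,
$$\overline R_T\le(1+o(1))\Big(T^m+\sum_{j\le J}n_j\,\mathbb ED_j\Big)+\tilde O(\sqrt T).\tag{12}$$
If $m>m_\alpha$, then $m>\max(1/2,1-m\kappa)$, and (11) and (12) prove the claim.

**The case $m<m_\alpha$.** Put $H=T^{m_\alpha}$. Then $\sqrt T\le T^m\le H$ and $\tilde O(H)=o(T^{1-m\kappa})$.

Let $j_1$ be the last index with $t_{j_1}\le T/\log^sT$, and $j_0$ the last with $t_{j_0}\le T/\log^{2s}T$. By (11), we can fix $s$ so large that the regimes $j\le j_1$ contribute $o(T^{1-m\kappa})$ to the sum in (12). Let
$$U=\max_{j_0<j\le J}e\Phi(a_j)=\tilde O(T^{-m\kappa}).$$
For large $T$, we have $j_0<j_1$ and $U\le\bar u_k$ for all $j_0<k\le J$.

Fix $j\in(j_1,J]$. Proposition 1(ii), applied with the reserve arm from regime $j_0$, gives
$$\mathbb ED_j\le\mathbb EV_j+\tilde O(H/T),\qquad V_j:=\min\big(G_{j_0},\,e\Phi(\beta_j)\big).$$
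If $P_j\ge H$, then $V_j\le e\Phi(H/J^2)=\tilde O(H/T)$, because $H^{1+\kappa}=T$.

Suppose instead that $P_j<H$. The sequence $(P_k)$ is nondecreasing, so for all $j_0<k<j$ we have $\beta_k\le2H$ and $\bar Y_k-\bar Y_{j_0}<H/n_{j_0}$. Hence there is a deterministic $\zeta=\tilde O(H/T)$, independent of $j$, such that for these $k$
$$\bar Y_k-\bar Y_{j_0}+c_k/n_k<\zeta.$$
Set $w=\min(U,\,M-\bar Y_{j_0}-\zeta)$. By Proposition 1(i), outside an event of probability at most $J/t_{j_0}$, it follows that $D_k>w$ for all $j_0<k<j$.

In all cases, $V_j\le w_++\zeta+|\bar\xi_{j_0}|$ and $V_j\le1$. Therefore
$$\mathbb ED_j\le\mathbb E\Big[w_+\prod_{j_0<k<j}\mathbf 1\{D_k>w\}\Big]+\tilde O(H/T)\le\mathbb E\Big[w_+\,e^{-(t_{j-1}^m-t_{j_0}^m)\psi(w_+)}\Big]+\tilde O(H/T).$$
The second step applies Proposition 1(iii) conditionally, for $k=j-1,\dots,j_0+1$ in turn. It uses that $w$ is determined by regime $j_0$, that $w\le\bar u_k$, and that $\beta_k\ge a_k$.

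Since $t_{j_0}/t_{j_1}\to0$, there is $\delta_T\to0$ such that $t_{j-1}^m-t_{j_0}^m\ge(1-\delta_T)t^m$ for all $j>j_1$ and $t\in[t_{j-1},t_j]$. As $w$ does not depend on $j$,
$$\sum_{j_1<j\le J}n_j\,\mathbb ED_j\le\sup_{u>0}u\int_0^Te^{-(1-\delta_T)t^m\psi(u)}dt+\tilde O(H).$$
By (4), the right side is $(1+o(1))\Lambda(m,\kappa)\,T\Phi(T^m)$. Substituting into (12) completes the proof. ∎

## C Proof of the lower bound

**Lemma 2.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. Let $g$ have maximum $1/2$. Let $(f_z)$ be a jointly measurable family of functions with maximum $1/2+\Delta$, and let $z$ have law $\pi$. Suppose that, for every $x$,*
$$\pi\{z:f_z(x)\ne g(x)\}\le q\le\tfrac12,\qquad\int\frac{(f_z(x)-g(x))^2}{2\sigma^2}\,d\pi(z)\le I\,\big(\tfrac12-g(x)\big).$$
*Then, with $\operatorname{ent}$ the binary entropy, every algorithm satisfies*
$$\sup_z\overline R_T(f_z)\ge\Delta\sum_{t=1}^T\exp\Big(-\frac{I\,\overline R_t(g)+\operatorname{ent}(q)}{1-q}\Big).$$

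*Proof.* Fix $t$ and draw $z\sim\pi$. Let $\mathbb P$ and $\mathbb P'$ be the joint laws of $z$ and the first $t$ rounds, when the mean-payoff function is $g$ and $f_z$ respectively. Under $\mathbb P$, the history is independent of $z$. The chain rule gives
$$\operatorname{KL}(\mathbb P,\mathbb P')=\sum_{s\le t}\mathbb E\,\frac{(f_z(X_s)-g(X_s))^2}{2\sigma^2}\le I\,\overline R_t(g).$$
The event $E=\{f_z(X_t)=g(X_t)\}$ has $\mathbb P(E)\ge1-q$. By data processing,
$$\operatorname{KL}(\mathbb P,\mathbb P')\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\operatorname{ent}(\mathbb P(E))\ge(1-q)\log\frac1{\mathbb P'(E)}-\operatorname{ent}(q).$$
On $E$, the arm $X_t$ has gap at least $\Delta$ for $f_z$. Solving for $\mathbb P'(E)$ and summing over $t$ gives the claim. ∎

Fix $\eta\in(0,1/4)$ and let $A_0=\{x:x_1\le\eta\}$. Both reference functions $g$ below equal $1/2$ on $A_0$ and take values in $[1/2-\Delta,1/2]$. For small $\Delta$, they belong to $\mathcal H(\ell,\gamma)$, with $x^\star=0$, because $\Delta\le\ell\eta^\gamma$. They also belong to $\mathcal V(\ell,\gamma)$, because $2^d(\Delta/\ell)^{d/\gamma}\le\eta$. From now on, $\Delta$ is assumed small enough.

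**Hypotheses in $\mathcal V(L,\alpha)$.** Fix an integer $J\ge1$. Put $\delta_j=j\Delta/J$, and $w_j=v(\Delta-\delta_{j-1})-v(\Delta-\delta_j)$ for $1\le j\le J$. Summation by parts and the identity $\int_0^\Delta v=\kappa\Delta v(\Delta)$ give
$$s:=\sum_{j=1}^J\delta_jw_j=\frac\Delta J\sum_{j=1}^Jv(\delta_j)\le\Big(1+\frac1{\kappa J}\Big)\int_0^\Delta v.$$
Cut $\mathcal X\setminus A_0$ along the first coordinate into slabs $A_1,\dots,A_J$ of volumes $(1-\eta)\delta_jw_j/s$. Set $g=1/2-\delta_j$ on $A_j$, and
$$q_j=\frac{s}{(1-\eta)\delta_j}\le q:=\frac{Jv(\Delta)}{1-\eta}.$$

Let $z$ be uniform on $[0,1)$. In each slab $A_j$ with $j\ge1$, rescale the first coordinate to the unit interval and select the points where it lies in $[z,z+q_j)$ modulo $1$. The selected part has volume $w_j$. Let $f_z=1/2+\delta_j$ there, and $f_z=g$ elsewhere.

We check that $f_z\in\mathcal V(L,\alpha)$ by examining the set $\{f_z\ge1/2+\Delta-u\}$.

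- If $\Delta-\delta_j\le u<\Delta-\delta_{j-1}$, its volume is at least $\sum_{i\ge j}w_i=v(\Delta-\delta_{j-1})\ge v(u)$.
- If $\Delta\le u<2\Delta$, it contains $A_0$, whose volume is $\eta\ge v(2\Delta)$.
- If $u\ge2\Delta$, it is all of $\mathcal X$.

A point of $A_j$ is selected with probability $q_j$. Its average divergence is therefore
$$q_j\,\frac{(2\delta_j)^2}{2\sigma^2}=\frac{2s}{(1-\eta)\sigma^2}\,\delta_j,$$
which is the same multiple of its gap $\delta_j$ in every slab. Since $\psi$ is homogeneous of degree $1/\kappa$, Lemma 2 applies with
$$I=\psi(\chi\Delta),\qquad\chi=\Big(\frac{1+1/(\kappa J)}{1-\eta}\Big)^\kappa.\tag{13}$$

**Hypotheses in $\mathcal H(L,\alpha)$.** Let $g=1/2-\kappa\Delta$ outside $A_0$. For $z$ uniform on $\{x\in\mathcal X:x_1\ge2\eta\}$, set
$$f_z(x)=\max\big(g(x),\;\tfrac12+\Delta-L\|x-z\|^\alpha\big).$$
Then $f_z\in\mathcal H(L,\alpha)$ with maximizer $z$, and $f_z=g$ on $A_0$. Outside $A_0$, we have $f_z(x)-g(x)=(a-L\|x-z\|^\alpha)_+$, where $a=(1+\kappa)\Delta$. We may thus take $q=v(a)/(1-2\eta)$. Moreover,
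$$\int_{\mathbb R^d}(a-L\|y\|^\alpha)_+^2\,dy=2\int_0^a(a-u)v(u)\,du=\frac{2\kappa^2}{1+\kappa}\,a^2v(a)=\sigma^2\kappa\Delta\,\psi(a).$$
The density of $z$ is $1/(1-2\eta)$, and the gap of $g$ outside $A_0$ is $\kappa\Delta$. So Lemma 2 applies with
$$I=\frac{\psi(a)}{2(1-2\eta)}=\psi(\chi\Delta),\qquad\chi=\frac{1+\kappa}{2^\kappa(1-2\eta)^\kappa}.\tag{14}$$

**Conclusion.** For either family, fix $x>0$ and choose $\Delta$ so that $B_T\psi(\chi\Delta)=x$, that is,
$$\Delta=\chi^{-1}(ex/\kappa)^\kappa\,\Phi(B_T).$$
Then $\Delta\to0$ and $q\to0$. The hypothesis of Theorem 1 applies to $g$, and gives $I\,\overline R_t(g)\le x(t/T)^\mu+o(1)$ uniformly in $t\le T$. By Lemma 2 and convergence of Riemann sums,
$$\liminf_{T\to\infty}\frac{\sup_z\overline R_T(f_z)}{T\Phi(B_T)}\ge\frac1\chi\Big(\frac{ex}\kappa\Big)^\kappa\int_0^1e^{-xy^\mu}dy.$$
The same bound holds for the supremum over the whole class. Take the supremum over $x$, then let $\eta\to0$ and $J\to\infty$. The factor $1/\chi$ tends to $1$ in (13) and to $2^\kappa/(1+\kappa)$ in (14). This proves Theorem 1. ∎
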